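# On the number of trials needed when items can be shown again

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chierichetti, Kumar, and Tomkins studied how many trials four families of slate tests need to detect a small difference ε between two alternatives, with new items in every trial. We determine how far their results can be improved when items keep their scores and may be shown again. We assume Gumbel noise and let ε → 0 before the slate size n grows. For Permutation and Prefix questions, no adaptive protocol gains more than a factor 1 + o(1). For questions that return a single item, the optimal leading coefficient falls from about 32/ln² n to about 49.4/n. When the returned rank is a fixed fraction α ≠ 1/2 of n, and slates may repeat only r ≥ 1 items outside a vanishing fraction of the trials, the optimal coefficient has order 1/min(n, r√n). For Partition questions with n ≥ 4, the number of trials falls from Ω(ε⁻⁴) to Θ(ε⁻²).

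discrete choice | adaptive testing | sample complexity | lower bounds

> **Significance.** The efficiency of a comparison test is usually attributed to the question it asks. We show that, if items are scored consistently, it also depends on whether they are discarded after one trial. For large slates and vanishing differences, a small set of reference items makes a one-item answer as informative as a split of the whole slate. Matching lower bounds cover every adaptive use of the same questions.

A taster can be served twice from one bottle, and a viewer can meet one film in several carousels. An experimenter comparing two sources of items may therefore keep some items and place them on later slates, guided by earlier answers. We ask what this freedom is worth.

The closest earlier work is that of Chierichetti, Kumar, and Tomkins (1), whose trials use new items and are independent. They found that asking for the worst item is the best of the single-item questions, yet is much weaker on large slates than asking for a set of top items. They also found that asking for two unlabeled halves requires Ω(ε⁻⁴) trials. Both gaps close when items may return. We know of no earlier bounds for these tests in that setting.

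Several ingredients come from elsewhere. Counting the items of one sample that fall below a quantile of another goes back to Mathisen (2). The function κ below is the classical efficiency of an exponential sample grouped into two cells (3). Kipnis and Duchi (4) use a short first stage to place a threshold for one-bit estimation, and prove matching lower bounds when each sample is queried once. Johnson and Mészáros (5) show how to sort with an instrument that returns the kth item of a set. Our main difficulty lies in the lower bounds, where an item may take part in arbitrarily many trials and so link their outcomes.

## Formal Model

As in ref. 1, an item's score is the base score of its alternative plus independent standard Gumbel noise. The two base scores are equal under the null hypothesis. Under the alternate hypothesis, the strong one exceeds the weak one by a known ε > 0. We assume that **the noise is drawn once per item**, so an item has the same score whenever it appears.

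A *protocol with recall* shows a sequence of slates, each consisting of distinct items. An item is either *fresh*, drawn from an alternative of the protocol's choice, or *recalled* from any earlier slate. All choices may depend on earlier answers and on private randomness. After a fixed number of trials, the protocol names a hypothesis.

Let N(ε, δ) be the least number of trials that achieves error at most δ under each hypothesis. Every trial counts, including those spent selecting reference items. Following the normalization of ref. 1, we write C ≥ c if

$$\liminf_{\epsilon\to0}\frac{\epsilon^2N(\epsilon,\delta)}{\operatorname{inverf}(1-2\delta)^2}\ge c\quad\text{for every }0<\delta<\tfrac12,$$

and C ≤ c if the limit superior is always at most c. The slate size is fixed in this limit. Fresh paired comparisons have C = 32.

## Families of Tests

For a slate of n items, the four questions of ref. 1 return the following.

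- **Permutation:** the full ranking.
- **Ordinal(k):** the kth best item.
- **Prefix(k):** the unordered set of the k best items, where 1 ≤ k < n.
- **Partition:** for even n, the better half and the worse half, with no indication of which is which.

Let H_n be the nth harmonic number. For fresh slates of s strong and w weak items, Theorem 1 of ref. 1 gives

$$C_{\rm fresh}=\frac{8(n-1)}{sw}\cdot\begin{cases}n/(n-H_n)&\text{Permutation}\\ (n-1)/(H_n-H_{n-k}-1)^2&\text{Ordinal}(k)\\ k/\big((n-k)(H_n-H_{n-k})^2\big)&\text{Prefix}(k).\end{cases}\tag{1}$$

We always compare with the best composition, s = ⌈n/2⌉.

## Sample Complexity Results

All proofs are in the *SI Appendix*. Define

$$\kappa(p)=\frac{1-p}{p}\ln^2(1-p),\qquad U(n,k)=1+n\,\kappa\!\left(\frac{k-1}{n}\right),$$

with κ(0) = κ(1) = 0. The maximum of κ is κ\* ≈ 0.6476, attained at α\* ≈ 0.7968.

**Theorem 1.** *For every n ≥ 2, protocols with recall satisfy*

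$$\frac{32}{C}\le\begin{cases}n-1&\text{Permutation}\\ U(n,k)&\text{Ordinal}(k)\\ \min\{U(n,k),U(n,k+1)\}&\text{Prefix}(k)\\ U(n,n/2)&\text{Partition}.\end{cases}$$

*Protocols that adaptively mix Ordinal, Prefix, and Partition questions, with any ranks and any slate sizes up to n, satisfy C ≥ 32/(1 + κ\*n). All these bounds remain valid if one additional paired comparison is allowed.*

Thus several of the tests in Eq. 1 cannot be substantially improved.

- Since U(n, 1) = 1, no adaptive use of "choose the best" has a smaller coefficient than fresh paired comparisons.
- For Permutation, Ordinal(n), and Prefix(k), recall gains at most a factor 1 + o(1) as n → ∞. For Prefix this holds uniformly in k.
- The Specified Tetrad test, which is Prefix(2) with n = 4, has C_fresh ≈ 17.63. Every protocol using that question has C ≥ 16.05.

For intermediate ranks, the Ordinal bound is far below Eq. 1. It is nevertheless asymptotically attained.

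**Theorem 2.** *Suppose that 2k ≠ n + 1 and that J = min(k − 1, n − k) exceeds an absolute constant. With recall, Ordinal(k) questions achieve*

$$C\le\big(1+O(J^{-1/3})\big)\frac{32}{U(n,k)}.$$

The protocol keeps a set of *anchors*, items of nearly equal score whose order it has learned. It fills the rest of each slate from a single alternative. When an anchor is returned, its identity reveals how many fresh items beat it.

- At k = ⌈α\*n⌉, this protocol is optimal up to a factor 1 + o(1) among all mixtures of Ordinal, Prefix, and Partition questions.
- It improves on the best Ordinal test in Eq. 1 by a factor (κ\* + o(1))n/ln² n.

How many items must return? Call a protocol *r-limited* if all but at most 1/ε of its slates contain at most r recalled items. The recalled items may change arbitrarily between trials.

**Theorem 3.** *Fix α ∈ (0, 1) with α ≠ 1/2, and let k = ⌈αn⌉. There are c₁, c₂ > 0, depending only on α, such that for all sufficiently large n and all 1 ≤ r ≤ n, the optimal r-limited Ordinal(k) protocols satisfy*

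$$\frac{c_1}{\min(n,r\sqrt n)}\le C\le\frac{c_2}{\min(n,r\sqrt n)}.$$

At these ranks C_fresh is bounded away from zero. One recalled item per slate therefore gains a factor of at least order √n. Order √n recalled items are necessary and sufficient to reach C = O(1/n).

For Partition questions, recall changes the exponent of ε. Put

$$I_-=\frac{n^2}{n-2}(H_{n-1}-H_{n/2})^2,\qquad I_+=(n-2)(H_{n-1}-H_{n/2-1})^2.$$

**Theorem 4.** *Let n ≥ 4 be even. With recall, Partition questions alone achieve, as ε → 0,*

$$N(\epsilon,\delta)\le(1+o(1))\,\frac{32}{I_-}\cdot\frac{\operatorname{inverf}(1-\delta)^2}{\epsilon^2}.$$

*If one paired comparison is allowed in the entire experiment, they achieve C ≤ 32/I₊.*

The quantities I₋, I₊, and U(n, n/2) are all asymptotic to n ln² 2, so the second bound is asymptotically optimal. For the Unspecified Tetrad question (n = 4), it gives C ≤ 23.04.

## Leading Coefficients Compared

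The table gives the optimal coefficients up to a factor 1 + o(1) as n → ∞, with constants rounded. Each entry in the last column is both an upper and a lower bound.

| Question | Fresh slates (1) | With recall |
|---|---|---|
| Ordinal(1) | 32 | 32 |
| Ordinal(n) | 32/ln² n | 32/ln² n |
| Ordinal, best k | 32/ln² n | **49.4/n** |
| Prefix, best k | 49.4/n | 49.4/n |
| Partition | infinite | **66.6/n**, given one paired comparison |
| Permutation | 32/n | 32/n |

## Discussion

With persistent scores and large slates, the best Ordinal question is as efficient as the best Prefix question. Both fall short of a full ranking by the factor κ\*, and adaptivity cannot recover that loss.

The constructions rely on exact persistence, and we make no claim for raters who add new noise at each presentation. The cost of selecting anchors is negligible as ε → 0, but may be large at a given ε. We also leave open the exact optimal coefficients for most finite n, and do not treat the median rank 2k = n + 1 in Theorem 2.

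## SI Appendix

### 1. Preliminaries

If an item has score G, then e^{−G} is exponentially distributed. Answers are unchanged by a common rescaling. We may therefore give item i an exponential *value* X_i, with smaller values better. Its rate is 1 under the null and 1 + σ_iη under the alternate hypothesis. Here η = tanh(ε/2) ~ ε/2, and σ_i is +1 for strong items and −1 for weak ones. Expectations refer to the null unless stated otherwise.

Write t = −ln(1 − p). Differentiation gives

$$\kappa'(p)=1-(t/p-1)^2.$$

Since t/p ≥ 1 increases with p, the function κ is concave and κ(p) ≤ p. Its maximum occurs where t = 2p.

Let Φ be the standard normal distribution function, so that Φ⁻¹(1 − δ) = √2 inverf(1 − 2δ). Consider a sum of q independent, uniformly bounded terms. Suppose that its variance is (1 + o(1))qv under both hypotheses, with v > 0, and that its known null mean shifts by (1 + o(1))qηΔ. By the Berry–Esseen theorem, a threshold at half the shift gives

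$$C\le32v/\Delta^2.\tag{2}$$

### 2. Proof of Theorem 1

A *pivot observation of rank j* reveals the jth smallest value on a slate, the item that has it, and the set of items with smaller values. It determines the answers to Ordinal(j), Prefix(j), and Prefix(j − 1). We give the protocol these stronger observations.

Fix the protocol's randomness. The value vectors consistent with any history of pivot observations form a product of intervals and points. Hence, given the history, the values are independent, and each is either a constant or an exponential variable conditioned to an interval.

**Lemma 1.** *Let X₁, …, X_m be such variables, of rate 1 and almost surely distinct. If Y is their pivot observation of rank j, then*

$$\operatorname{Var}\mathbb E\Big[\sum_i\sigma_iX_i\,\Big|\,Y\Big]\le U(m,j).$$

*Proof.* The variables are independent both before and after conditioning on Y. By the law of total variance, the left side equals Σ_i Var E[X_i | Y].

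Fix i. Let A and B be the (j − 1)th and jth smallest of the other values, with A = −∞ if j = 1 and B = ∞ if j = m. Let p_i and p′_i be the probabilities of X_i < A and X_i < B, given the other values. We claim that

$$\operatorname{Var}\mathbb E[X_i\mid Y]\le\mathbb E[\kappa(p_i)+p_i'-p_i].\tag{3}$$

This is trivial for constant X_i. Otherwise X_i = Q_i(ξ), where ξ is uniform on (0, 1) and Q_i(u) = a − ln(1 − cu) for some a ≥ 0 and 0 < c ≤ 1.

Reveal all the other values. Also reveal an observation Y′ that reports "ξ < p_i" or "ξ > p′_i" in those cases, and reports ξ otherwise. These data determine Y, and the mean of X_i does not depend on the other values. So it suffices to bound Var E[Q_i(ξ) | Y′] with the other values fixed.

Let Q(u) = −ln(1 − u). Both Q_i and Q − Q_i are nondecreasing. Their conditional expectations given Y′ are nondecreasing functions of ξ, and hence have nonnegative covariance. Therefore

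$$\operatorname{Var}\mathbb E[Q_i(\xi)\mid Y']\le\operatorname{Var}\mathbb E[Q(\xi)\mid Y'].$$

A standard exponential variable has variance 1 − κ(p)/p when conditioned to lie below its p-quantile. It has variance 1 when conditioned to exceed any threshold. The right side thus equals

$$1-(p_i-\kappa(p_i))-(1-p_i'),$$

which proves Eq. 3.

Exactly j − 1 items have rank below j, and one has rank j. So Σ E p_i = j − 1 and Σ E(p′_i − p_i) = 1. Summing Eq. 3 and applying Jensen's inequality to κ completes the proof. ∎

The next lemma is a form of Lindeberg's replacement argument.

**Lemma 2.** *Suppose that each conditional likelihood ratio ℓ in a q-step experiment satisfies, given the past,*

$$\mathbb E\ell=1,\qquad\mathbb E(\ell-1)^2\le\eta^2I+O(\eta^3),\qquad\mathbb E|\ell-1|^3=O(\eta^3),$$

*uniformly over steps and histories. If both errors are at most δ, then liminf qη² ≥ 8 inverf(1 − 2δ)²/I.*

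*Proof.* For standard normal Z, let

$$V(x,v)=\mathbb E\min\{1,xe^{\sqrt vZ-v/2}\}.$$

Then V is concave in x, V_v = x²V_xx/2 ≤ 0, and V(1, v) = 2Φ(−√v/2).

Fix v₀ > 0. As a function of ln x, V is a Gaussian smoothing of a bounded function. Thus V_vv and x^j∂_x^jV, for 0 ≤ j ≤ 3, are bounded on v ≥ v₀. It follows that

$$V(x\ell,v)=V+xV_x(\ell-1)+\tfrac12x^2V_{xx}(\ell-1)^2+O(|\ell-1|^3).$$

For |ℓ − 1| ≤ 1/2 this is Taylor's theorem. Otherwise every term is O(|ℓ − 1|³). Taking conditional expectations gives

$$\mathbb EV(x\ell,v)\ge V(x,v+\eta^2I)-O(\eta^3).$$

Let Λ be the likelihood ratio of the whole experiment. The two errors sum to at least E min(1, Λ). Iterating the last inequality,

$$2\delta\ge\mathbb EV(\Lambda,v_0)\ge2\Phi\Big(-\tfrac12\sqrt{v_0+q\eta^2I}\Big)-O(q\eta^3).$$

Let η → 0 along any sequence with qη² bounded, and then let v₀ → 0. ∎

Now condition on a history of pivot observations. Let a_i be the left endpoint of the interval containing X_i, and put R = Σσ_i(X_i − a_i), summed over the next slate. Each X_i − a_i is stochastically dominated by a standard exponential. The conditional likelihood ratio of the slate's values is therefore

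$$e^{-\eta R}/\mathbb Ee^{-\eta R}=1-\eta(R-\mathbb ER)+O(\eta^2)\quad\text{in }L^3,$$

with a constant depending only on n. The likelihood ratio of the next observation is its conditional expectation given that observation.

By Lemma 1, Lemma 2 applies with I equal to the largest U(m, j) used. Hence C ≥ 32/I. This proves the Ordinal, Prefix, and mixed bounds. A Partition answer is determined by the Prefix(n/2) answer. A Permutation answer can be obtained from n − 1 Ordinal(1) questions on shrinking slates, each with U = 1. An additional paired comparison adds one step with U = 1. ∎

**Comparison with Eq. 1.** The claims for Permutation and Ordinal(n) follow from H_n ~ ln n. For Prefix(k), a balanced slate gives

$$32/C_{\rm fresh}\ge n(n-k)(H_n-H_{n-k})^2/k.$$

If k ≤ √n, this is at least (1 − o(1))k, while U(n, k) ≤ k. If k > √n, use

$$H_n-H_{n-k}\ge\ln\frac{n+1}{n+1-k}\ge\ln\frac n{n-k}-\frac{k}{n(n-k)}.$$

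The subtracted term is at most max(n^{−1/2}, 2/ln n) times the logarithm, as one sees by separating n − k ≥ √n from n − k < √n. Thus 32/C_fresh ≥ (1 − o(1))nκ(k/n). By concavity, nκ(k/n) → ∞ uniformly in this range, so it equals (1 − o(1))U(n, k + 1).

### 3. Anchored Ordinal Tests

**Lemma 3.** *Let 2 ≤ k ≤ n − 1, 2k ≠ n + 1, 1 ≤ r < n, and 0 < p < 1. Put m = n − r and t = −ln(1 − p). For B ~ Bin(m, p), let*

$$A=\mathbb E\big[(B-mp)^2\,\mathbf 1\{k-r\le B\le k-1\}\big].$$

*If A > 0, an r-limited Ordinal(k) protocol achieves C ≤ 32/((t/p)²A).*

*Proof.* Draw a pool of M = ⌊ε^{−1/n}⌋ weak items and show every n-subset. This costs at most 1/ε trials. We may assume that M > n.

The answers determine the rank of every item x that is ever returned, as in ref. 5. To see this, consider the family of slates returning x. It consists of x together with any k − 1 better items and any n − k worse items. Since M > n, exchanging two other items preserves the family exactly when they lie on the same side of x. This identifies the two sides, and k − 1 ≠ n − k identifies the better one.

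All ranks from k to M − n + k are returned. For small ε, we may therefore take as anchors the items of ranks ⌊pM⌋ + 1, …, ⌊pM⌋ + r. Their values y₁ < … < y_r converge in probability to t under both hypotheses. We condition on these values.

Show the anchors with m fresh strong items in q/2 trials, and with m fresh weak items in another q/2 trials. Record ψ = k − j − mp if anchor j is returned, and ψ = 0 if a fresh item is returned.

Anchor j is returned exactly when k − j fresh values lie below y_j. For fresh items of rate λ, the mean of ψ is therefore the smooth function

$$g(\lambda,y)=\sum_{j=1}^r(k-j-mp)\Pr[\operatorname{Bin}(m,1-e^{-\lambda y_j})=k-j].$$

At λ = 1 and y = (t, …, t), differentiation gives ∂_λg = (t/p)A. At that point ψ is nonconstant and has second moment A, so its variance v satisfies 0 < v ≤ A.

Subtract the total of ψ over the weak trials from its total over the strong trials. The null mean is exactly zero, whatever the anchor values. The alternate mean is qη((t/p)A + o(1)). Eq. 2 finishes the proof. ∎

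**Proof of Theorem 2.** Take d = ⌈J^{2/3}⌉, r = 2d + 1, and p = (k − 1 − d)/m. The event defining A becomes |B − mp| ≤ d. Put ν = mp(1 − p) ≤ J. Since E(B − mp)⁴ ≤ 3ν² + ν,

$$A\ge\nu-\frac{3\nu^2+\nu}{d^2}\ge\nu\big(1-O(J^{-1/3})\big).$$

The function F(a, b) = (a + b)κ(a/(a + b)) is homogeneous, concave, and nonnegative. It is therefore nondecreasing in each argument, and

$$(t/p)^2\nu=F(k-1-d,\,n-k-d)\ge\Big(1-\frac{d+1}{J}\Big)F(k-1,\,n-k+1).$$

Finally, F(k − 1, n − k + 1) = U(n, k) − 1, and this is at least F(J, J) = 2J ln² 2. Hence (t/p)²A ≥ (1 − O(J^{−1/3}))U(n, k), and Lemma 3 applies. ∎

**Upper bound in Theorem 3.** By using fewer anchors, we may assume r ≤ √n. Take p = (k − r − √n)/m, which tends to α. Each of the r values of B counted in A satisfies √n ≤ B − mp ≤ 2√n. By Stirling's formula, each has probability Ω_α(n^{−1/2}). Thus A = Ω_α(r√n). Since t/p ≥ 1, Lemma 3 gives the bound. ∎

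### 4. Lower Bound in Theorem 3

Pivot observations reveal too much for this bound. Instead, we simulate the protocol exactly while inspecting the fresh values of only an O(r/√n) fraction of its trials, in expectation. Tracing only the dependencies that matter is in the spirit of information percolation (6).

In this section, K denotes constants depending only on α, and n is large. Theorem 1 handles r > c₀√n for any fixed c₀ > 0. We therefore assume r ≤ c₀√n, with c₀ small in terms of α.

**4.1. Separating the informative randomness.** Put t = −ln(1 − α). Let h be the equal mixture of the uniform densities on (0, t/2) and (2t, 2t + 1), whose values we call *low* and *high*. Let f_λ be the exponential density of rate λ. Choose β > 0 so that βh ≤ f_λ/2 for all λ ∈ [1/2, 3/2].

Generate each fresh item as follows. With probability β it is a *filler*, with density h. Otherwise it is a *core item*, with density (f_λ − βh)/(1 − β). The *block* Z of a trial lists which fresh items are fillers and gives the values of the core items. Only the blocks have hypothesis-dependent laws.

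Consider a slate with at most r recalled items. Let L be the number of its fresh items that are fillers, and let R ~ Bin(L, 1/2) count the low ones. Let 𝓔 be the event that:

- L ≥ βn/2 and |2R − L| ≤ L/4;
- fewer than k − r fresh values are at most t/2;
- at least k fresh values are below 2t.

Hoeffding's inequality gives Pr(𝓔ᶜ) ≤ n⁻⁸. Call Z *good* if Pr(𝓔ᶜ | Z) ≤ n⁻⁴. This property does not depend on the hypothesis, and it fails with null probability at most n⁻⁴. A good block has L ≥ βn/2, and hence r ≤ L/8.

Fix a good block, and a core or recalled item of value x. Let ρ count the recalled items other than this item, and let b of them have values below x. Put

$$u=k-1-\#\{\text{core values below }x\},\qquad v=L+\rho-u,\qquad D=u-v.$$

Call the item *central* if t/2 < x < 2t and |D| ≤ L/2. In that case L/4 ≤ u, v ≤ 7L/8. On 𝓔, the returned item is central whatever the recalled values are: its value lies in (t/2, 2t), and D = (2R − L) + (2b − ρ).

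A central item is returned exactly when R = u − b. Write g = max(u, v), and let (u)_b denote a falling factorial. Given the block and the recalled values, the item is returned with probability

$$2^{-L}\binom{L}{u-b}=\omega\cdot\frac{(u)_b(v)_{\rho-b}}{g^\rho},\qquad\omega=\frac{2^{-L}L!\,g^\rho}{u!\,v!}.\tag{4}$$

The weight ω does not depend on the other recalled values. Using 2g = L + ρ + |D|, Stirling's formula, and r ≤ √n, we obtain

$$\omega\le2^{-(L+\rho)}\binom{L+\rho}{u}e^{r(r+|D|)/L}\le K_1n^{-1/2}e^{-D^2/(4n)},\tag{5}$$

where K₁ depends only on α.

**4.2. Generating an answer from few recalled values.** A *request* asks for the value of an item from an earlier trial. We count requests even when the value is already known.

The fraction multiplying ω in Eq. 4 is the success probability of the following *ticket test*. Give each of the ρ items an independent uniform ticket in {1, …, g}. The test succeeds if the items below x hold distinct tickets at most u, and the items above x hold distinct tickets at most v.

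To evaluate it, we need request only the items whose tickets exceed min(u, v) or coincide with another ticket. The expected number of requests is at most r(|D| + r)/g. If no request is needed, the test succeeds.

We generate the answer by rejection sampling. Each round selects one of the following proposals with probability proportional to its weight.

1. Each central core item has weight ω. Accept it if its ticket test succeeds.
2. Each recalled item has weight ω\* = K₁n^{−1/2}. Request its value and reject it if it is not central. Otherwise run its ticket test with probability ω/ω\*, and accept it if the test is run and succeeds.
3. The proposal "other" has weight n⁻⁴. Request all recalled values. Accept with probability n⁴ times the conditional probability that the returned item is not central. On acceptance, draw the fillers conditionally on that event.

Let W be the total weight. Each round accepts each outcome with 1/W times its true probability. The sampler is therefore exact, W ≥ 1, and the expected number of rounds is W.

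It follows that the expected number of requests is the sum, over proposals, of weight times expected requests. Distinct core items have distinct D. By Eq. 5, the sum is at most

$$K\sum_{D\in\mathbb Z}\frac{e^{-D^2/(4n)}}{\sqrt n}\cdot\frac{r(|D|+r)}n+Kr\Big(\frac1{\sqrt n}+\frac rn\Big)+rn^{-4}\le\gamma,\qquad\gamma:=\frac{K_2r}{\sqrt n},$$

where K₂ depends only on α. This bound holds for every good block and all recalled values.

Call the first round *silent* if it proposes a core item and makes no request. A silent round accepts, and it uses only the block and independent randomness. Given a good block, the first round is silent with probability at least 1 − γ.

For a bad block, or a slate with more than r recalled items, we request all recalled values and generate the trial directly.

**4.3. Answering requests.** When a central item is accepted, we postpone drawing the fillers. Given the recalled values, a uniformly random subset of u − b of them must be low.

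A request for an item first inspects the block of the trial in which it was fresh. This settles the request if the item is a core item, or a filler already drawn. Otherwise, suppose that j fillers of that trial have been drawn, and that j₀ of them are low. The requested filler must be low with probability (u − j₀ − b)/(L − j).

If j ≤ L/8, then ρ ≤ u − j₀ ≤ L − j. Draw i uniformly from {1, …, L − j}.

- If i ≤ ρ, request the ith of that trial's ρ recalled items. Make the filler low exactly when that item's value exceeds x.
- If ρ < i ≤ u − j₀, make the filler low.
- If i > u − j₀, make the filler high.

This gives the required probability. Then draw the filler's value uniformly from the appropriate interval. If instead j > L/8, request all ρ values and draw all remaining fillers of that trial.

The recursion moves to earlier trials, so it terminates. It is also exact. At every stage, the conditional law of the undrawn fillers is obtained by visiting the trials in order and making a uniform subset of u − j₀ − b undrawn fillers low in each. Every operation preserves this description, because it uses only blocks, independent randomness, and values already drawn.

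A request with j ≤ L/8 directly causes another with probability at most 2r/L. The case j > L/8 occurs at most once per trial, and its requests can be charged to the preceding j. Secondary requests therefore account for at most a fraction Kr/n ≤ 1/2 of the expected total, which is finite. Over q trials,

$$\mathbb E[\text{number of requests}]\le K(q\gamma+n/\epsilon).\tag{6}$$

**4.4. Counting information.** The simulation accesses a block at most twice.

- *At creation.* If the block is good and the first round is silent, the simulation learns only the identity Y of the returned item. Call this event F. Otherwise it learns the whole block.
- *At the first later request.* It learns the whole block, if it has not already done so.

The likelihood of these accesses factors over blocks. Thus, given the history, a block not yet revealed has its original law conditioned on its own Y.

The score of a block, meaning the derivative of its log likelihood at η = 0, is S = Σσ_jζ_j. Here ζ_j = 0 for a filler, and

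$$\zeta_j=\frac{(1-x)f_1(x)}{f_1(x)-\beta h(x)}$$

for a core value x. Under the null, the ζ_j are independent, identically distributed, and centered, with |ζ_j| ≤ 2(1 + x). Put T = Σζ_j. Both S and T have second moment at most Kn and fourth moment at most Kn².

For fixed n, the block's likelihood ratio is 1 + ηS + O(η²) in L⁴, and its reciprocal is bounded in L⁴. We have −ln ℓ ≤ 1 − ℓ + (ℓ − 1)²/ℓ. An access therefore contributes at most η²I + O_n(η³) to the Kullback–Leibler divergence KL(null ‖ alternate). Here I is the variance, given the past, of the conditional mean of S after the access. We now bound I for both kinds of access.

Separating good blocks from bad ones, and applying Cauchy–Schwarz to the latter, gives

$$\mathbb E[(S^2+T^2)\mathbf 1_{F^c}]\le K\gamma n.$$

For small c₀, Pr(F) ≥ 1/2. Since ET = 0, it follows that E[T | F]² ≤ Kγn.

The sampler treats fresh items symmetrically, so Y is uniform given F. Given Y = i, the other ζ_j are exchangeable, and symmetric functions of the block have the same law as they do given F. Also |ζ_i| ≤ K, since item i is central. Consequently

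$$|\mathbb E[S\mid Y=i]|\le K+|\mathbb E[T\mid F]|.$$

The access at creation thus has I ≤ K(1 + γn) ≤ Kγn.

For exchangeable variables and any signs, expanding the square gives

$$\mathbb E\Big(\sum\sigma_j\zeta_j\Big)^2\le\mathbb E\Big(\sum\zeta_j\Big)^2+2\,\mathbb E\sum\zeta_j^2.$$

Apply this to the indices j ≠ i, given Y = i. We obtain

$$\mathbb E[S^2\mid Y=i]\le K\Big(1+\mathbb E\big[T^2+\textstyle\sum\zeta_j^2\,\big|\,F\big]\Big)\le Kn.$$

So a later access has I ≤ Kn. The same bound holds for the block of a slate with more than r recalled items.

By Eq. 6 and the chain rule, the total divergence is at most

$$K\eta^2(q\,r\sqrt n+n^2/\epsilon)+O_n(q\eta^3).$$

By data processing, errors at most δ require divergence at least (1 − 2δ) ln((1 − δ)/δ). This is at least an absolute constant times inverf(1 − 2δ)², because their ratio is continuous and positive on (0, 1/2) and has positive limits at both ends. Letting ε → 0 gives C ≥ 1/(Kr√n). ∎

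### 5. Proof of Theorem 4

Write n = 2k and m = n − 1. Draw M = ⌊ε^{−1/n}⌋ weak items and show all their n-subsets. Choose two items that are never grouped together. Such a pair exists, since the best and worst items form one.

In any such pair, one item is among the k worst in the pool. Otherwise, a slate containing the pair and the k worst items would group the pair together. By symmetry, the other item is among the k best. Their values tend to ∞ and 0 in probability. Use either one as the anchor, and condition on its value.

In each of q trials, show the anchor with k fresh strong items and k − 1 fresh weak items. Let G be the half that does not contain the anchor, and record ψ = Σ_{i∈G} σ_i.

Under the null, G is a uniform k-subset of the fresh items, whatever the anchor's value. Thus ψ has a known mean, and the hypergeometric formula gives its variance as

$$v=2k^2(k-1)/m^2.$$

Under the alternate hypothesis, the mean shifts by −η Cov(ψ, Σσ_iX_i) + O(η²), uniformly in the anchor's value.

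As that value tends to ∞ or 0, the answer separates the j best fresh items from the rest, with j = k or j = k − 1, respectively. By memorylessness, the m − j worst items have mean value 1 + H_m − H_{m−j}. The overall mean is 1, so the mean values in the two groups differ by

$$d_j=m(H_m-H_{m-j})/j.$$

In the limit, E[Σσ_iX_i | G] is therefore a constant plus or minus d_jψ. The covariance has absolute value d_jv, and the ratio Δ²/v of Eq. 2 equals d_j²v. This is I₊ for j = k and I₋ for j = k − 1. Since d_j increases with j, we have I₋ ≤ I₊.

One paired comparison identifies the worse member of the pair. With that anchor, Eq. 2 gives C ≤ 32/I₊.

Without the comparison, use a two-sided test. Let z = √2 inverf(1 − δ), and reject the null when the standardized total of ψ exceeds z′ in absolute value, for any fixed z′ > z. The limiting null error is below δ. If η√(qI₋) ≥ 2z′, the limiting error under the alternate hypothesis is below δ/2 for either anchor. Letting z′ decrease to z gives the stated bound. ∎
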